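\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}
\newcommand{\glmi}{\gamma_{\mathrm{LMI}}}
\newcommand{\gsf}{\gamma_{\mathrm{SF}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\avg}{avg}

\title{A Fourth-Root Law for Linear Control of Lifted LTI Models Under Componentwise Bounded Residuals and Uncertain Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much performance a linear controller can lose when the residual of a lifted model and the noise inputs are described by separate amplitude bounds. The plant is any discrete-time linear time-invariant system that satisfies the standard $\mathcal H_\infty$ assumptions, and its initial state lies in a bounded neighborhood of the origin. The disturbance has $p$ blocks, each confined to an ellipsoid at all times, and performance is the worst-case long-run root-mean-square output. First, we prove that the level certified by convex, scaled $\mathcal H_\infty$ output feedback synthesis is at most $C(p\ln 2p)^{1/4}$ times the best level of any causal, possibly nonlinear and time-varying, controller that keeps the state and input uniformly bounded. The constant $C$ is absolute, so it depends on neither the lifted dimension nor the block sizes. Then, we construct plants on which a nonlinear controller outperforms every linear one by a factor of the same order. The worst-case loss is therefore $\Theta((p\ln p)^{1/4})$ as $p\to\infty$. Finally, when the state is measured exactly, a static gain loses at most a factor $\sqrt{\pi/2}$ for every $p$.
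\end{abstract}

\noindent\textbf{Keywords:} Lifted models, robust control, persistent disturbances, nonlinear versus linear control, uncertain initial conditions

\section{Introduction}\label{sec_intro}

Lifting replaces a nonlinear system by a linear model of higher dimension, so that controllers can be computed from linear matrix inequalities (LMIs) or Riccati equations. The lifted model is rarely exact, and a guarantee for the original system has to account for the residual in the lifted state equation; see the survey \cite{overview} and the output feedback design in \cite{kurkcu}. The most direct information about the residual is a bound on each of its components over the operating envelope. The number of such bounds grows with the lifted dimension.

Sinha and Farhood \cite{source} develop LMI-based synthesis and analysis for lifted models with uncertain initial conditions. Their conditions assign one scalar weight to each separately bounded part of the uncertainty, in the manner of \cite{dandrea,pirie}, and they observe that conservatism increases with the number of parts of the initial state. They also discuss treating the residual as a pointwise bounded disturbance with independent components, and regard this option as conservative. Such conservatism has two possible sources. One is the description of the uncertainty. The other is the design method, which replaces the amplitude bounds by a single weighted energy bound and restricts the controller to be linear. The size of the second loss tells the designer how much a set-membership, predictive, or learned controller could gain from the same description.

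For a single energy bound, nonlinear controllers offer no advantage on linear time-invariant (LTI) plants \cite{kp}. Linear policies are also optimal in a class of distributionally robust problems \cite{taskesen}. Amplitude bounds behave differently: in peak-to-peak control, nonlinear feedback can be strictly better than linear feedback \cite{stoorvogel}; see also \cite{ds}. For quadratic costs, the closest quantitative results that we know are the following. Nesterov's theorem \cite{nesterov} bounds the conservatism of diagonal weights for a \emph{fixed} linear closed loop. Kotsalis, Lan, and Nemirovski \cite{kln} design finite-horizon controllers for an intersection of ellipsoids, with a loss relative to the best \emph{affine} policy that is logarithmic in the number of ellipsoids. Juditsky and Nemirovski \cite{jn} compare linear with arbitrary estimators in a \emph{static} problem, again with a logarithmic loss. Persistent disturbances impose infinitely many constraints, so bounds that count constraints do not apply to them.

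In this work, we find the order of the worst-case loss for LTI plants with $p$ persistent disturbance blocks and root-mean-square (RMS) performance. The plant satisfies the standard $\mathcal H_\infty$ assumptions, the initial state ranges over a bounded neighborhood of the origin, and the competing controllers keep the state and input uniformly bounded. There are three contributions. First, the level certified by the LMIs is within $O((p\ln 2p)^{1/4})$ of the optimum over all such controllers (Theorem~\ref{thm_upper}). For comparison, covering a $p$-dimensional box by an ellipsoid costs a factor $\sqrt p$. Second, this order is attained, including the logarithm, even if time-varying linear controllers are allowed and their performance is evaluated exactly (Theorem~\ref{thm_lower}). The loss is thus polynomial in $p$, unlike in the static problem. Third, if the state is measured exactly, the loss is at most $\sqrt{\pi/2}$ (Theorem~\ref{thm_sf}). Exact state measurement, which is assumed for the static synthesis in \cite{source}, therefore changes the order of the answer.

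Section~\ref{sec_prelim} gives the notation and the known results that we use, and Section~\ref{sec_problem} formulates the problem. The upper bound is proved in Section~\ref{sec_design}. Section~\ref{sec_examples} contains two examples, the second of which gives the matching lower bound. Sections~\ref{sec_limit} and~\ref{sec_concl} discuss limitations and conclude, and the appendix treats exact state measurements.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

The Euclidean norm is $|\cdot|$. For sequences indexed by $\mathbb Z$, we write $\ip{f}{g}=\sum_k f_k^*g_k$ and $\|f\|^2=\ip ff$. The unit delay is $S$, convolution is $*$, and $\re$ acts on each term of a sequence. A sequence is identified with its transform $f(\zeta)=\sum_k f_k\zeta^k$ on $|\zeta|=1$, and $\bar f$ is the complex conjugate of this function. A sequence is \emph{rational} if its transform is rational with no poles on the unit circle; it then decays exponentially in both directions. The set of real-rational, stable, causal transfer matrices is $\RH$, and $T^*$ is the adjoint of $T$. The space $H^2$ consists of the scalar square-summable sequences supported on $k\ge0$. The Fisher information matrix of a density $\varpi$ is $J(\varpi)=\int_{\varpi>0}\nabla\varpi\nabla\varpi^T/\varpi$. Euler's number is written $\mathrm e$.

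\subsection{Background Results}

\begin{enumerate}
\item[(B1)] \emph{Four-block distance formula} \cite{ff}, \cite[Ch.~2]{peller}. Let $R$ be a real-rational $2\times2$ block matrix with no poles on the unit circle. Then $\inf_{Q\in\RH}\|R+\mathrm{diag}(Q,0)\|_\infty$ is the supremum of $\ip{g}{Rf}$ over real $f=(f^1,f^2)$ and $g=(g^1,g^2)$ of unit norm, with $f^1$ supported on $k\ge1$ and $g^1$ on $k\le0$. (Restricting $Q$ to be rational costs nothing, as one sees by taking Fej\'er means.)

\item[(B2)] \emph{Reproducing kernel thesis} \cite{bonsall}, with the constant from \cite[Thm.~1.1]{treil}. Let $\omega$ be a bounded scalar function on the unit circle. For $f\in H^2$, let $\mathcal Hf$ be the part of $\omega f$ supported on $k\le0$. Then
\[
\|\mathcal H\|\le2\sqrt{\mathrm e}\,\sup_{|\mu|<1}\|\mathcal H\kappa_\mu\|,\qquad\text{where}\quad \kappa_\mu(\zeta)=\frac{(1-|\mu|^2)^{1/2}}{1-\bar\mu\zeta},\quad\|\kappa_\mu\|=1 .
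\]

\item[(B3)] \emph{Gaussian correlation inequality} \cite{royen}. If $g$ is a standard Gaussian vector, $\mathcal C$ is a symmetric convex set, and $\beta\ge0$ is bounded, even, and log-concave, then $\E[1_{\mathcal C}(g)\beta(g)]\ge\Pr(g\in\mathcal C)\,\E\beta(g)$.

\item[(B4)] \emph{Tail bounds} \cite{blm}. If $g$ is standard Gaussian and $\E|Gg|^2\le\sigma^2$, then $\Pr(|Gg|>(1+t)\sigma)\le \mathrm e^{-t^2/2}$ for $t\ge0$. If $X_l\in[0,M]$ are independent and $\sum_l\E X_l^2\le v$, then Bennett's inequality gives $\Pr(\sum_l(X_l-\E X_l)\ge cM)\le(\mathrm ev/(cM^2))^c$ for $c>0$.

\item[(B5)] \emph{Sign rounding}, as used in \cite{nesterov}. Let $(g_\alpha)$ be a centered Gaussian family and $w_\alpha=(\E g_\alpha^2)^{1/2}\operatorname{sign}g_\alpha$. Then $w_\alpha-\sqrt{2/\pi}\,g_\alpha$ is uncorrelated with every variable that is jointly Gaussian with $g_\alpha$.
\end{enumerate}

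\section{Lifted LTI Models With Bounded Residuals}\label{sec_problem}

Consider the plant
\begin{equation}\label{eq_plant}
\begin{bmatrix}z_{k+1}\\ e_k\\ y_k\end{bmatrix}=
\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{bmatrix}
\begin{bmatrix}z_k\\ d_k\\ u_k\end{bmatrix},\qquad z_0\in\mathbb I\subset\R^N,
\end{equation}
with performance output $e$, measurement $y$, and control input $u$. The disturbance collects the residual, the process noise, and the measurement noise. It ranges over
\[
\mathbb D_p=\{d=(d^1,\dots,d^p)\;:\;|d_k^i|\le1\text{ for all }i\text{ and all }k\ge0\}.
\]
The blocks may have any dimensions, and the shapes of the bounding ellipsoids are absorbed into the plant. Scalar blocks give componentwise bounds.

\begin{assumption}\label{as}
(i) The set $\mathbb I$ is bounded and contains a neighborhood of the origin. (ii) The pair $(A,B_2)$ is stabilizable, and $\left[\begin{smallmatrix}A-\zeta I&B_2\\C_1&D_{12}\end{smallmatrix}\right]$ has full column rank for $|\zeta|=1$. (iii) The pair $(C_2,A)$ is detectable, and $\left[\begin{smallmatrix}A-\zeta I&B_1\\C_2&D_{21}\end{smallmatrix}\right]$ has full row rank for $|\zeta|=1$.
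\end{assumption}

The product of two ellipsoids that describes the lifted initial state in \cite{source} satisfies (i).

\subsection{Performance Levels}

A \emph{controller} is a sequence of Borel maps $u_k=\mathcal K_k(y_0,\dots,y_k)$. It is \emph{admissible} if $|z_k|+|u_k|$ is bounded uniformly over $k\ge0$, $z_0\in\mathbb I$, and $d\in\mathbb D_p$. The value of this bound does not enter our results. Define
\[
\gopt=\inf_{\mathcal K\text{ admissible}}\ \sup_{z_0\in\mathbb I,\ d\in\mathbb D_p}\ \limsup_{n\to\infty}\Big(\frac1n\sum_{k=0}^{n-1}|e_k|^2\Big)^{1/2},
\]
and define $\glin$ in the same way with all maps $\mathcal K_k$ affine. Under an admissible controller, $e$ is uniformly bounded. By the reverse Fatou lemma, the squared worst-case level of the controller is therefore at least
\begin{equation}\label{eq_fatou}
\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\E|e_k|^2\qquad\text{for every random }(z_0,d)\in\mathbb I\times\mathbb D_p .
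\end{equation}

A \emph{scaling} is a matrix $\Lambda=\mathrm{diag}(\lambda_1I,\dots,\lambda_pI)$, partitioned like $d$, with $\lambda_i>0$ and $\sum_i\lambda_i=1$. Let $T_{\mathcal K}$ be the closed-loop map from $d$ to $e$, and set
\[
\glmi=\inf\{\|T_{\mathcal K}\Lambda^{-1/2}\|_\infty\;:\;\Lambda\text{ a scaling},\ \mathcal K\text{ a stabilizing finite-dimensional LTI controller}\}.
\]
This is a semidefinite program \cite{dandrea}. Indeed, the weights $f_i=\gamma^2\lambda_i$ and their reciprocals enter the synthesis LMIs of \cite{ga} affinely, and each reciprocal can be replaced by a variable $g_i$ with $\left[\begin{smallmatrix}g_i&1\\1&f_i\end{smallmatrix}\right]\succeq0$, as is done in \cite{source}. Since $|\Lambda^{1/2}d_k|\le1$ on $\mathbb D_p$ and the response to $z_0$ decays, we have
\[
\gopt\le\glin\le\glmi .
\]

\subsection{Parameterizing the Closed Loop}\label{sec_youla}

Choose $K_f$ and $K_o$ such that $A+B_2K_f$ and $A_o=A+K_oC_2$ are Schur stable, and put $B_o=B_1+K_oD_{21}$. For any controller, introduce the usual Youla variables
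\[
\nu_k=y_k-C_2\hat z_k,\qquad q_k=u_k-K_f\hat z_k,\qquad \hat z_{k+1}=(A+B_2K_f)\hat z_k+B_2q_k-K_o\nu_k,\qquad\hat z_0=0 .
\]
The error $\tilde z=z-\hat z$ satisfies $\tilde z_{k+1}=A_o\tilde z_k+B_od_k$, and $\nu_k=C_2\tilde z_k+D_{21}d_k$. By induction, $q_k$ is a Borel function of $\nu_0,\dots,\nu_k$. If the controller is admissible, then $q$ is bounded. For $z_0=0$ we have
\begin{equation}\label{eq_youla}
e=T_1d+T_2q,\qquad\nu=T_3d
\end{equation}
with $T_1,T_2,T_3\in\RH$. By Assumption~\ref{as}, $T_2$ has full column rank and $T_3$ has full row rank on the unit circle. Each $Q\in\RH$ defines a stabilizing LTI controller $q=Q\nu$, and so
\begin{equation}\label{eq_Q}
\inf_{Q\in\RH}\|(T_1+T_2QT_3)\Lambda^{-1/2}\|_\infty\ge\glmi\qquad\text{for every scaling }\Lambda .
\end{equation}

The uncertain initial state allows us to use disturbances with a tail in the past. Let $d$ be a bounded two-sided sequence with $(T_3d)_k=0$ for $k\le0$. Apply its restriction to $k\ge0$ together with
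\begin{equation}\label{eq_z0}
z_0=\sum_{k<0}A_o^{-k-1}B_od_k .
\end{equation}
The two-sided response to $d$, with $q_k=0$ for $k<0$, has $(\tilde z_0,\hat z_0)=(z_0,0)$. Hence \eqref{eq_youla} remains valid on $k\ge0$.

\section{Near-Optimality of Convex Control Design}\label{sec_design}

To bound $\gopt$ from below, we construct a random disturbance in $\mathbb D_p$ that no controller can reject well. Duality provides waveforms whose effect is fixed before they are measured. We make these waveforms narrowband, which lets us bound the amplitude of random combinations of their shifts. We then superpose about $\sqrt{p/\ln p}$ such random signals.

\subsection{Narrowband Probes}

A \emph{probe} is a pair $(\psi,\phi)$ of real rational sequences such that
\begin{equation}\label{eq_probe}
(T_3\psi)_k=0\quad\text{for }k\le0,\qquad (T_2^*\phi)_k=0\quad\text{for }k>0 .
\end{equation}
Its \emph{value} is $\ip{\phi}{T_1\psi}$. Thus the disturbance $\psi$ is invisible up to time $0$, and later decisions cannot change the component of $e$ along $\phi$.

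\begin{lemma}\label{lem_dual}
Let $T_1,T_2,T_3\in\RH$, with $T_2$ of full column rank and $T_3$ of full row rank on the unit circle. If $0<\gamma<\inf_{Q\in\RH}\|(T_1+T_2QT_3)\Lambda^{-1/2}\|_\infty$, then some probe with $\|\Lambda^{1/2}\psi\|<1$ and $\|\phi\|<1$ has value greater than $\gamma$.
\end{lemma}
\begin{proof}
Inner--outer factorization gives $T_2=U\left[\begin{smallmatrix}T_{2o}\\0\end{smallmatrix}\right]$ and $T_3\Lambda^{-1/2}=[\,T_{3o}\ \ 0\,]V$. Here $U$ and $V$ are square, real-rational, and unitary on the circle, and $T_{2o}$ and $T_{3o}$ are invertible in $\RH$. Apply (B1) to $R=U^*T_1\Lambda^{-1/2}V^*$. We obtain finitely supported $f$ and $g$ of norm less than one, with the supports stated there and with $\ip g{Rf}>\gamma$. Take $\psi=\Lambda^{-1/2}V^*f$ and $\phi=Ug$. Then $T_3\psi=T_{3o}f^1$ and $T_2^*\phi=T_{2o}^*g^1$, so \eqref{eq_probe} holds.
\end{proof}

A probe is called \emph{narrowband} if $\|\phi\|\le1$ and it comes with a representation
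\begin{equation}\label{eq_nb}
\psi=\re\Big(\frac{1-|\mu|^2}{1-\bar\mu\zeta}\,\chi\Big),\qquad\chi=\kappa_\mu\psi_0,\qquad|\mu|<1,\qquad\max_{|\zeta|=1}|\psi_0(\zeta)|^2\le2p,
\end{equation}
where $\psi_0$ is a complex rational sequence. We write $\sigma_i=\|\chi^i\|$ for the norm of the $i$th block of $\chi$. Note that $\sigma_i^2\le2p$. The next proof reduces the problem to a scalar one by dividing by outer functions, a device also used in \cite{py}.

\begin{lemma}\label{lem_nb}
Let Assumption~\ref{as} hold and $0<\gamma<\glmi$. For every probability vector $\lambda\in\R^p$, there is a narrowband probe of value at least $\gamma/7$ with $\sum_i\lambda_i\sigma_i^2\le2$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the scaling with weights $(\lambda_i+1/p)/2$, and let $(\psi',\phi')$ be the probe given by \eqref{eq_Q} and Lemma~\ref{lem_dual}. For small $\varepsilon>0$, spectral factorization gives scalar functions $f_0$ and $g_0$, invertible in $\RH$, with $\|f_0\|,\|g_0\|\le1$ and
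\[
|f_0(\zeta)|^2=|\Lambda^{1/2}\psi'(\zeta)|^2+\varepsilon,\qquad|g_0(\zeta)|^2=|\phi'(\zeta)|^2+\varepsilon .
\]
Put $\psi_0=\psi'/f_0$, $\phi_0=\phi'/\bar g_0$, and $\omega=\phi_0^*T_1\psi_0$. Then $|\Lambda^{1/2}\psi_0|\le1$ and $|\phi_0|\le1$ on the circle. For all rational $f,g\in H^2$, the pair $(f\psi_0,\bar g\phi_0)$ satisfies \eqref{eq_probe}, because $f/f_0$ is causal and $\bar g/\bar g_0$ is anticausal. Its value is $\ip{\bar g}{\mathcal Hf}$, with $\mathcal H$ as in (B2). The choice $(f,g)=(f_0,g_0)$ shows that $\|\mathcal H\|>\gamma$. Hence $\|\mathcal H\kappa_\alpha\|>\gamma/(2\sqrt{\mathrm e})$ for some $|\alpha|<1$.

Let $f_\mu=(1-|\mu|^2)^{3/2}(1-\bar\mu\zeta)^{-2}$. Direct integration gives
\[
\kappa_\alpha=\int_0^1\frac{(1-|\alpha|^2)^{1/2}}{(1-t^2|\alpha|^2)^{3/2}}\,f_{t\alpha}\,dt,\qquad\int_0^1\frac{(1-|\alpha|^2)^{1/2}}{(1-t^2|\alpha|^2)^{3/2}}\,dt=1 .
\]
Therefore $\|\mathcal Hf_\mu\|>\gamma/(2\sqrt{\mathrm e})$ for some $\mu$. Take $f=f_\mu$ and $\bar g=\mathcal Hf_\mu/\|\mathcal Hf_\mu\|$, which is rational. The resulting complex pair has the real value $\|\mathcal Hf_\mu\|$. Since the plant is real, the real parts of the pair form a probe, the imaginary parts form another, and their values add up to $\|\mathcal Hf_\mu\|$. After multiplying both $\psi_0$ and $\phi_0$ by the imaginary unit if necessary, the real parts have value at least $\gamma/(4\sqrt{\mathrm e})>\gamma/7$. This probe has the form \eqref{eq_nb} because $\Lambda\succeq I/(2p)$. Finally, $\sum_i\lambda_i\sigma_i^2\le2\|\Lambda^{1/2}\chi\|^2\le2$.
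\end{proof}

\subsection{Random Disturbances With Bounded Amplitude}

The coefficients of the shifted probes must satisfy many amplitude constraints and still be hard to predict. As in the van Trees inequality \cite{gl}, we measure predictability by Fisher information. The squared-cosine cutoff below is classical in one dimension \cite{bickel}.

\begin{lemma}\label{lem_prior}
Let $G_j$ be finitely many real matrices with $n$ columns, and let $c_j,h_j>0$. Put $\eta_j=\Pr(|G_jg|>c_j)$, where $g$ is standard Gaussian. There is a continuously differentiable density $\varpi$ on $\R^n$, supported in $\{x:|G_jx|\le c_j+h_j\text{ for all }j\}$, with
\begin{equation}\label{eq_fisher}
J(\varpi)\preceq I+\sum_j\frac{5\eta_j}{(1-\eta_j)h_j^2}\,G_j^TG_j .
\end{equation}
\end{lemma}
\begin{proof}
Let $U_j(r)$ equal $0$ for $r\le c_j$, equal $-\ln\cos^2(\pi(r-c_j)/(2h_j))$ for $c_j<r<c_j+h_j$, and equal $+\infty$ otherwise. The function $\beta_j(x)=\exp(-U_j(|G_jx|))$ is even and log-concave, and its gradient is bounded and Lipschitz. Let $\varpi$ be proportional to $\mathrm e^{-|x|^2/2}\prod_j\beta_j(x)$. Then $\int\nabla^2\varpi=0$, and so
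\[
J(\varpi)=\int_{\varpi>0}\varpi\,\nabla^2(-\ln\varpi).
\]
The eigenvalues of the Hessian of $v\mapsto U_j(|v|)$ at $|v|=r$ are among $U_j''(r)$ and $U_j'(r)/r$. The second is at most the first, because $U_j''$ is nondecreasing and $U_j'(0)=0$. Moreover, $\mathrm e^{-U_j}U_j''=\pi^2/(2h_j^2)\le5/h_j^2$ on $(c_j,c_j+h_j)$. With $\beta_{-j}=\prod_{i\ne j}\beta_i$, it follows that
\[
J(\varpi)\preceq I+\sum_j\frac5{h_j^2}\,\frac{\E[1_{\{|G_jg|>c_j\}}\beta_{-j}(g)]}{\E[\beta_j(g)\beta_{-j}(g)]}\,G_j^TG_j .
\]
By (B3), the numerator is at most $\eta_j\E\beta_{-j}(g)$ and the denominator is at least $(1-\eta_j)\E\beta_{-j}(g)$.
\end{proof}

For the rest of this section, set $M=4\sqrt{2p}$ and $t_p=\sqrt{2\ln(22p)}$. The \emph{load} of a narrowband probe on block $i$ is
\[
b_i=\min\{M,\ 1+(1+t_p)\sigma_i\}.
\]

\begin{lemma}\label{lem_amp}
For every narrowband probe and every $n\ge2$, there is a continuously differentiable density $\varpi$ on $\R^n$ with $J(\varpi)\preceq3I$ such that every $x=(x_0,\dots,x_{n-1})$ in its support satisfies
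\[
|x|\le3\sqrt n,\qquad|(\psi^i*x)_k|\le4b_i\quad\text{for all }i\text{ and all }k\in\mathbb Z .
\]
\end{lemma}
\begin{proof}
Let $\rho=|\mu|$, and partition $\mathbb Z$ into intervals $\mathcal I$ of length $L=\lceil1/(1-\rho)\rceil$. Define $G_{i\mathcal I}x=L^{-1/2}((\chi^i*x)_k)_{k\in\mathcal I}$, regarded as a real vector. Then $\E|G_{i\mathcal I}g|^2\le\sigma_i^2$. Since $|\kappa_\mu(\zeta)|^2\le(1+\rho)/(1-\rho)\le2L$, Parseval's identity gives
\begin{equation}\label{eq_frame}
\sum_{i,\mathcal I}|G_{i\mathcal I}x|^2=L^{-1}\|\chi*x\|^2\le4p\,|x|^2 .
\end{equation}

We use Lemma~\ref{lem_prior} to impose $|x|\le3\sqrt n$ and $|G_{i\mathcal I}x|\le b_i$ for all $i$ and $\mathcal I$. For the first constraint, take $G=n^{-1/2}I$, $c=2$, and $h=1$. Markov's inequality gives $\eta\le1/4$, so this constraint adds at most $I$ in \eqref{eq_fisher}. Since $\chi$ decays and $b_i\ge1$, it implies all but finitely many of the other constraints. Those with $\sigma_i=0$ are void. For each remaining one there are two cases.
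\begin{itemize}
\item If $b_i=M$, take $c=h=2\sqrt{2p}$. Then $\eta\le1/4$ by Markov's inequality.
\item Otherwise, take $c=(1+t_p)\sigma_i$ and $h=1$. Then $\eta\le1/(22p)$ by (B4).
\end{itemize}
In both cases the coefficient in \eqref{eq_fisher} is at most $1/(4p)$. By \eqref{eq_frame}, $J(\varpi)\preceq3I$.

From \eqref{eq_nb} we have $|(\psi^i*x)_k|\le(1-\rho^2)\sum_{j\ge0}\rho^j|(\chi^i*x)_{k-j}|$. Apply the Cauchy--Schwarz inequality on the interval that contains $k$ and on each earlier interval. Since $\rho^L\le1/\mathrm e$ and $(1-\rho^2)L\le(1+\rho)(2-\rho)\le9/4$, we get
\[
|(\psi^i*x)_k|\le b_i\sqrt{(1-\rho^2)L}\,\Big(1+\frac1{1-\rho^L}\Big)\le4b_i .\qedhere
\]
\end{proof}

When several such signals are superposed, their loads add, and so do the output powers that they force.

\begin{prop}\label{prop_sum}
Let Assumption~\ref{as} hold. Suppose that $(\psi_l,\phi_l)$, $l=1,\dots,s$, are narrowband probes, not necessarily distinct, of value at least $\tau>0$, and that their loads satisfy $\sum_lb_{il}\le\bar b$ for every $i$. Then $\gopt\ge\tau\sqrt s/(15\bar b)$.
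\end{prop}
\begin{proof}
Fix an admissible controller. For a large $n$, let $\varpi_l$ be the density of Lemma~\ref{lem_amp} for the $l$th probe. Draw independent vectors $x^{ml}\sim\varpi_l$ for $m\ge0$ and $1\le l\le s$, and set
\[
d=\frac1{5\bar b}\sum_{m\ge0}\sum_{l=1}^s\sum_{j=0}^{n-1}x_j^{ml}\,S^{a(m,j)}\psi_l,\qquad a(m,j)=(3m+1)n+j .
\]
The times $a(m,j)$ fill the middle third of the period $\mathcal I_m=[3mn,3(m+1)n)$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $m$ and in the realization.

On $\mathcal I_m$, the terms of period $m$ contribute at most $4/5$ to $|d_k^i|$. The other periods contribute $o(1)$, because their coefficients are at most $3\sqrt n$, their shifts are at distance at least $n$, and the probes decay exponentially. For the same reason, $\sup_{k<0}|d_k|=o(1)$, so the initial state \eqref{eq_z0} is $o(1)$. For large $n$, every realization therefore belongs to $\mathbb I\times\mathbb D_p$. Also $(T_3d)_k=0$ for $k\le0$, so \eqref{eq_youla} holds on $k\ge0$. Extend $e$ and $q$ by zero to $k<0$.

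Vary a single coefficient $x_j^{ml}$ within the support, and write $a=a(m,j)$. By \eqref{eq_probe}, $\nu_k$ does not change for $k\le a$. Hence $q_k$ does not change for $k\le a$, and neither does
\[
\ip{S^a\phi_l}{T_2q}=\ip{S^aT_2^*\phi_l}{q}.
\]
These sums converge absolutely because $q$ is bounded. By \eqref{eq_youla}, $\ip{S^a\phi_l}{e}$ is thus an affine function of $x_j^{ml}$, whatever the controller is. Its slope is the constant
\[
\frac1{5\bar b}\sum_{k\ge-a}(\phi_l)_k^T(T_1\psi_l)_k\ \ge\ \frac{\tau-o(1)}{5\bar b}.
\]
Let $Z_j^{ml}=-\partial_j\ln\varpi_l(x^{ml})$. Integration by parts in $x_j^{ml}$ shows that $\E[Z_j^{ml}\ip{S^a\phi_l}{e}]$ equals this slope. With $\Phi_m=\sum_{l,j}Z_j^{ml}S^{a(m,j)}\phi_l$, we obtain
\[
\E\ip{\Phi_m}{e}\ge sn\,\frac{\tau-o(1)}{5\bar b}.
\]
The vectors $Z^{ml}$ are independent and centered, with covariance at most $3I$. Hence $\E\|\Phi_m\|^2\le3sn$. Exponential decay gives $\E\sum_{k\notin\mathcal I_m}|(\Phi_m)_k|=o(1)$, and $e$ has a bound that does not depend on $n$. The Cauchy--Schwarz inequality on $\mathcal I_m$ now yields
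\[
\frac1{3n}\sum_{k\in\mathcal I_m}\E|e_k|^2\ge\frac{s\tau^2}{225\,\bar b^2}-o(1)\qquad\text{for every }m .
\]
Apply \eqref{eq_fatou}, and then let $n\to\infty$.
\end{proof}

\subsection{Synthesis Result}

\begin{thm}\label{thm_upper}
Every plant \eqref{eq_plant} that satisfies Assumption~\ref{as} obeys
\[
\gopt\le\glin\le\glmi\le7300\,\big(p\ln(22p)\big)^{1/4}\,\gopt .
\]
\end{thm}
\begin{proof}
Only the last inequality needs proof. Let $0<\gamma<\glmi$, and consider the vectors $(\sigma_1^2,\dots,\sigma_p^2)$ of all narrowband probes of value at least $\gamma/7$. Their convex hull meets $\{x:x_i<3\text{ for all }i\}$. Otherwise, separation would give a probability vector $\lambda$ with $\sum_i\lambda_i\sigma_i^2\ge3$ for all these probes, contrary to Lemma~\ref{lem_nb}. Hence there is a random narrowband probe, drawn from a finite list, that has value at least $\gamma/7$ and satisfies $\E\sigma_i^2\le3$ for every $i$.

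Put $\beta=3t_p$. Since $t_p>2.4$ and $\ln(22p)\le\sqrt p\,\ln22$, we have
\[
0\le b_i\le M,\qquad(\E b_i^2)^{1/2}\le1+\sqrt3\,(1+t_p)\le\beta,\qquad\frac\beta M=\frac34\sqrt{\frac{\ln(22p)}p}\le1.32\,p^{-1/4}.
\]
Draw $s=\lceil M/\beta\rceil$ independent copies of the probe. Then $s\beta\le3M$, so $\sum_l\E b_{il}\le3M$ and $\sum_l\E b_{il}^2\le3M\beta$. By (B4),
\[
\Pr\Big(\sum_lb_{il}\ge14M\Big)\le\Big(\frac{3\mathrm e\beta}{11M}\Big)^{11}<p^{-11/4}\le\frac1p .
\]
By the union bound, some draw has total load at most $14M$ on all $p$ blocks. Proposition~\ref{prop_sum} gives
\[
\gopt\ge\frac\gamma7\cdot\frac{\sqrt{M/\beta}}{210\,M}=\frac{\gamma}{1470\sqrt{M\beta}},\qquad M\beta=24\sqrt{p\ln(22p)} .
\]
Since $1470\sqrt{24}<7300$, the claim follows as $\gamma\uparrow\glmi$.
\end{proof}

\section{Illustrative Examples}\label{sec_examples}

In both examples, the disturbance blocks are scalar, $\mathbb I$ is the unit ball, $A$ is Schur stable, $B_2=0$, and $D_{12}=-I$. The controller therefore acts as an estimator. The transfer matrix from $d$ to $y$ has full row rank on the unit circle, so Assumption~\ref{as} holds. The first example shows that the exponent $1/4$ already occurs with $p-1$ states. The second also produces the logarithm.

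\subsection{Oscillators With a Common Sensor}

Choose $\zeta_1,\dots,\zeta_r$ on the unit circle such that their arguments and $2\pi$ are rationally independent. By Kronecker's theorem and compactness, there is an integer $W\ge1$ such that
\begin{equation}\label{eq_kron}
\max_{0\le j\le W}\re\sum_l\zeta_l^{-j}c_l\ge\frac12\sum_l|c_l|\qquad\text{for all }c\in\mathbb C^r .
\end{equation}
With $\varepsilon=1/(3W\sqrt r)$, consider
\[
x_{k+1}^l=(1-\varepsilon)\zeta_lx_k^l+\varepsilon v_k^l,\qquad y_k=\re\sum_{l=1}^rx_k^l+\sqrt r\,w_k,\qquad e_k=x_k-u_k\in\mathbb C^r\cong\R^{2r}.
\]
The $p=2r+1$ blocks are $w$ and the real and imaginary parts of the $v^l$.

\begin{prop}
This plant satisfies $\gopt^2\le23\sqrt r$ and $\glin^2\ge r/2$.
\end{prop}
\begin{proof}
We have $|x_k^l|\le\sqrt2$ and $|x_{k-j}^l-\zeta_l^{-j}x_k^l|\le3\varepsilon j$. For $k\ge W$, the state $x_k$ therefore lies in the compact convex set
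\[
\Big\{c\;:\;\max_l|c_l|\le\sqrt2,\quad\max_{0\le j\le W}\Big|y_{k-j}-\re\sum_l\zeta_l^{-j}c_l\Big|\le2\sqrt r\Big\}.
\]
Let $u_k$ be its point of least norm, and let $u_k=0$ if $k<W$ or the set is empty. For $k\ge W$, we have $|e_k^l|\le2\sqrt2$, and \eqref{eq_kron} gives $\sum_l|e_k^l|\le8\sqrt r$. Hence $|e_k|^2\le23\sqrt r$.

For the second bound, take $z_0=0$ and $v_k^l=\zeta_l^{k+1}c_l$, with $c_l$ independent and uniform on the unit circle. Then $\E|x_k|^2\to r$. Let $w$ be the real part of one coordinate, chosen uniformly at random, of an independent copy of $x$. The centered processes $\sqrt r\,w$ and $s=\re\sum_lx^l$ are independent and have the same covariance. An affine estimator with linear part $F$ at time $k$ thus has
\[
\E|e_k|^2\ge\E|x_k-Fs|^2+\E|Fs|^2\ge\tfrac12\E|x_k|^2 .
\]
Now apply \eqref{eq_fatou}.
\end{proof}

\subsection{Prediction Across Separated Time Scales}

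Let $\Theta=\{-1,1\}^m$, and let $\avg_\theta$ denote the average over $\Theta$. The following predictor uses the Rademacher potential method of sequential prediction \cite{cbl,rss}.

\begin{lemma}\label{lem_pred}
There are continuous functions $\hat\xi_j=\hat\xi_j(h,\xi_1,\dots,\xi_{j-1})\in[-1,1]$, $j=1,\dots,m$, such that for all $h:\Theta\to\R$ and $\xi\in[-1,1]^m$,
\[
\sum_{j=1}^m|\xi_j-\hat\xi_j|\le\max_\theta\delta(\theta)-\avg_\theta\delta(\theta),\qquad\text{where }\delta(\theta)=h(\theta)-\theta^T\xi .
\]
\end{lemma}
\begin{proof}
Put $\Psi(\xi)=\max_\theta(h(\theta)-\theta^T\xi)$ and
\[
V_j(\xi_1,\dots,\xi_j)=\avg_\theta\ \max_{\xi_{j+1},\dots,\xi_m\in[-1,1]}\Big(\sum_{i>j}\theta_i\xi_i-\Psi(\xi)\Big).
\]
Then $V_m=-\max_\theta\delta(\theta)$. Since $\Psi(\xi)\ge h(-\theta)+\theta^T\xi$, we also have $V_0\le-\avg_\theta h(\theta)=-\avg_\theta\delta(\theta)$. Define
\[
\alpha_\pm=\max_{|a|\le1}\big(\pm a+V_j(\xi_1,\dots,\xi_{j-1},a)\big),\qquad\hat\xi_j=(\alpha_+-\alpha_-)/2\in[-1,1].
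\]
An average of maxima is at least the maximum of the averages, so $V_{j-1}\ge(\alpha_++\alpha_-)/2$. Hence $\pm(\xi_j-\hat\xi_j)+V_j\le(\alpha_++\alpha_-)/2\le V_{j-1}$. Sum over $j$.
\end{proof}

Fix $r,m\ge1$ and a large even integer $K>m$. Put $b=\sqrt{rm}$, $L_l=K^{2l-1}$, and $W_l=K^{2l}$. For $l=1,\dots,r$ and $\theta\in\Theta$, consider
\begin{equation}\label{eq_ex}
\begin{aligned}
x_{k+1}^l&=(1-1/L_l)\,x_k^l+v_k^l/L_l, &\qquad \xi_k^l&=(x^l_{k-(m-1)L_l},\dots,x^l_{k-L_l},x^l_k),\\
y_k^\theta&=\textstyle\sum_{l}\theta^T\xi_k^l+b\,w_k^\theta, & \bar y_k^l&=x^l_{k-(m+1)L_l},\qquad e_k^l=x^l_{k-mL_l}-u_k^l .
\end{aligned}
\end{equation}
The state consists of the $x^l$ and their delay lines. The measurements are the $y^\theta$ and the $\bar y^l$, and the $p=r+2^m$ blocks are the $v^l$ and the $w^\theta$. The transfer matrix from $(v,w)$ to $(\bar y,y)$ is triangular, and its diagonal does not vanish on the unit circle.

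\begin{thm}\label{thm_lower}
For sufficiently large $K$, the plant \eqref{eq_ex} satisfies $\gopt^2\le6\sqrt{r/m}$ and $\glin^2\ge r/76$. Consequently, for every $p\ge4$, some plant with $p$ scalar blocks satisfies Assumption~\ref{as} and
\[
\glin\ge\tfrac1{31}\,(p\ln p)^{1/4}\,\gopt>0 .
\]
\end{thm}
\begin{proof}
\emph{A nonlinear controller.} The running maximum of a bounded noise increases with the window length, but only by a bounded total amount over all time scales. The controller exploits this fact. All formulas below concern sufficiently large times, and we set $u=0$ before then. For $l=0,\dots,r$, define
\[
(\mathcal M_lf)_t=\max_{t-W_l<j\le t}f_j,\qquad R^{l,\theta}=y^\theta-\sum_{i\le l}\theta^T\xi^i=b\,w^\theta+\sum_{i>l}\theta^T\xi^i .
\]
For $l\ge1$, let
\[
h_t^l(\theta)=(\mathcal M_{l-1}R^{l-1,\theta})_t-(\mathcal M_lR^{l,\theta})_{t-mL_l}.
\]
Let $\hat\xi_{t,j}^l$ be the prediction that Lemma~\ref{lem_pred} makes for the $j$th entry $\xi_{t,j}^l$ of $\xi_t^l$, using $h=h_t^l$. The controller is
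\[
u_k^l=\frac1m\sum_{j=1}^m\hat\xi^l_{k-jL_l,\,j}.
\]
Every term predicts $x^l_{k-mL_l}$. The formula uses $x^l$ up to time $k-(m+1)L_l$, and it uses $y^\theta$ and $x^i$, $i<l$, up to time $k-L_l$. These values have been measured by time $k$, because $L_l\ge(m+1)L_i$ for $i<l$. The controller is thus admissible, and $|e_k^l|\le2$.

Each signal $\theta^T\xi^i$ changes by at most $2m/L_i$ per step. In both maxima that define $h_t^l$, replace these signals by their values at time $t$. The first maximum involves $i\ge l$ and at most $W_{l-1}$ steps, so it changes by at most $2mr/K$. The second involves $i>l$ and at most $2W_l$ steps, so it changes by at most $4mr/K$. Hence
\[
\big|h_t^l(\theta)-\theta^T\xi_t^l+b\,g_t^{l,\theta}\big|\le\frac{6mr}K,\qquad\text{where }g_t^{l,\theta}=(\mathcal M_lw^\theta)_{t-mL_l}-(\mathcal M_{l-1}w^\theta)_t .
\]
Lemma~\ref{lem_pred} now gives
\begin{equation}\label{eq_err}
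\sum_{j=1}^m|\xi_{t,j}^l-\hat\xi_{t,j}^l|\le b\avg_\theta g_t^{l,\theta}+b\sum_\theta\max\{-g_t^{l,\theta},0\}+\frac{12mr}K .
\end{equation}

We bound the long-run time averages of the first two terms. Shifting a bounded sequence changes its average over $n$ steps by $O(1/n)$. The average of $\sum_lg^{l,\theta}$ therefore telescopes to that of $\mathcal M_rw^\theta-w^\theta$, which is at most $2$. Next, fix $c\in[-1,1]$ and consider the condition
\[
(\mathcal M_lw^\theta)_{t-mL_l}\le c<(\mathcal M_{l-1}w^\theta)_t .
\]
If it holds at time $t$, then $w_j^\theta>c$ for some $j\in(t-W_{l-1},t]$, and so it fails at all times in $[t+mL_l,\,t+W_l]$. It thus holds at most $mL_l$ times in any $W_l$ consecutive steps. Integrating over $c$ shows that the long-run average of $\max\{-g^{l,\theta},0\}$ is at most $2m/K$. Summing \eqref{eq_err} over $l$ and using the definition of $u$, we get
\[
\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\sum_l|e_k^l|\le\frac1m\Big(2b+\frac{2^{m+1}bmr+12mr^2}K\Big)\le\frac{3b}m
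\]
for large $K$. Since $|e_k|^2\le2\sum_l|e_k^l|$, it follows that $\gopt^2\le6\sqrt{r/m}$.

\emph{Linear controllers.} Take $z_0=0$. Let each $v^l$ be constant on consecutive intervals of length $L_l/2$, with independent uniform signs. Write $\theta^T\xi_k^l$ as a linear combination of these signs. Each sample of $v^l$ has a weight of modulus at most $L_l^{-1}\sum_{j\ge0}\mathrm e^{-j}<2/L_l$, so each sign has a coefficient of modulus at most $1$. These moduli sum to at most $m$. Hence $s_k^\theta=\sum_l\theta^T\xi_k^l$ has variance at most $rm=b^2$.

Let $g$ be a centered Gaussian process, independent of $v$, with the covariance of $s/b$, and obtain $w$ from $g$ by (B5). Then $|w_k^\theta|\le1$, and the covariance of $bw$ is at least $2/\pi$ times that of $s$. Put $X=(x^l_{k-mL_l})_{l\le r}$. An affine controller with linear part $F_1y+F_2\bar y$ at time $k$ satisfies
\[
\E|e_k|^2\ge\E|X-F_2\bar y-F_1s|^2+\frac2\pi\,\E|F_1s|^2\ge\frac2{\pi+2}\,\E|X-F_2\bar y|^2 .
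\]
For large $k$, the interval $[k-(m+1)L_l,\,k-mL_l)$ contains one of the intervals on which $v^l$ is constant. The corresponding sign is independent of $\bar y_0,\dots,\bar y_k$, and its coefficient in $X_l$ is at least $\frac12(1-1/L_l)^{L_l-1}\ge1/(2\mathrm e)$. Therefore $\E|X-F_2\bar y|^2\ge r/(4\mathrm e^2)$, and \eqref{eq_fatou} gives $\glin^2\ge r/76$.

\emph{Choice of parameters.} Given $p\ge4$, take $m=\lfloor\log_2p\rfloor-1\ge\frac13\log_2p$ and $r=p-2^m\ge p/2$. Theorem~\ref{thm_upper} shows that $\gopt>0$, and $\glin^2/\gopt^2\ge\sqrt{rm}/456\ge\sqrt{p\ln p}/31^2$.
\end{proof}

Theorems~\ref{thm_upper} and~\ref{thm_lower} combine into the following statement.

\begin{corollary}
Over all plants with $p$ disturbance blocks that satisfy Assumption~\ref{as} and have $\gopt>0$, the suprema of $\glin/\gopt$ and of $\glmi/\gopt$ are both $\Theta((p\ln p)^{1/4})$ as $p\to\infty$.
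\end{corollary}

\section{Limitations}\label{sec_limit}

The results concern LTI plants and do not cover the scheduling parameters or dynamic multipliers used in \cite{source}. The residual is treated as an arbitrary signal within its bounds. For a particular nonlinear system, the bounds must be valid along the closed-loop trajectories, and a controller that knows how the residual depends on the state may do better than $\gopt$. Performance is the long-run RMS output, so peak values and transients are not addressed. The constants have not been optimized and are too far apart to be useful numerically. The examples are worst-case constructions, not learned models. The second has a very large state dimension, and we do not know whether the logarithm is needed when $N$ is polynomial in $p$.

\section{Conclusion}\label{sec_concl}

For LTI plants that satisfy Assumption~\ref{as} and have $p$ separately bounded persistent disturbances, the worst-case RMS loss of linear output feedback relative to admissible nonlinear control is of order $(p\ln p)^{1/4}$. A semidefinite program with one weight per bound already achieves this order, and no other linear design can improve on it. For a lifted model, the guarantee depends on the number of separate bounds and on no other dimension of the problem. Extending it to scheduled models and to state-dependent residual bounds remains open.

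\appendix
\section{Exact State Measurements}

Suppose that $y=z$, and define $\gsf$ like $\glmi$ but with stabilizing static gains only. The following result combines probes with the rounding argument of \cite{nesterov}.

\begin{thm}\label{thm_sf}
If $y=z$ and parts (i) and (ii) of Assumption~\ref{as} hold, then $\gopt\le\gsf\le\sqrt{\pi/2}\,\gopt$ for every $p$.
\end{thm}
\begin{proof}
The first inequality follows as in Section~\ref{sec_problem}. Put $q=u-K_fz$ and $z_0=0$. Then $e=T_1d+T_2q$ with $T_1,T_2\in\RH$ and $T_2$ of full column rank on the circle. Moreover, $q_k$ depends only on $d_0,\dots,d_{k-1}$. We use probes with $T_3=S$, so that $\psi_k=0$ for $k<0$.

We first recall why static gains suffice. Suppose that $\|(T_1+T_2QS)\Lambda^{-1/2}\|_\infty<\gamma$ for some $Q\in\RH$, and let $\eta$ be the state of a stable realization of $QS$. The input $u$ is then a linear function of $(z,\eta)$. The bounded real lemma gives a positive definite quadratic form $V$ such that
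\[
V(z_{k+1},\eta_{k+1})-V(z_k,\eta_k)+|e_k|^2-\gamma^2|\Lambda^{1/2}d_k|^2
\]
is negative definite in $(z_k,\eta_k,d_k)$. In the formula for $u$, replace $\eta$ by the minimizer of $V(z,\cdot)$. This is a static gain, and $\min_\eta V(z,\eta)$ satisfies the same strict inequality under it. Hence \eqref{eq_Q} holds with $\gsf$ in place of $\glmi$.

Let $0<\gamma<\gsf$ and $0<\varepsilon<1$. For each probability vector $\lambda$, apply Lemma~\ref{lem_dual} with the weights $(1-\varepsilon)\lambda_i+\varepsilon/p$. Separation, as in Theorem~\ref{thm_upper}, gives finitely many of these probes and convex weights $c_l$ with $\sum_lc_l\|\psi_l^i\|^2\le(1-\varepsilon)^{-2}$ for every $i$. After multiplying $\phi_l$ by $\sqrt{c_l}$ and $\psi_l$ by $(1-\varepsilon)\sqrt{c_l}$, we have
\[
\sum_l\|\psi_l^i\|^2\le1\quad\text{for all }i,\qquad\sum_l\|\phi_l\|^2\le1,\qquad\sum_l\ip{\phi_l}{T_1\psi_l}\ge(1-\varepsilon)\gamma .
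\]
Let $g=\sum_l\sum_{a\ge0}x_{la}S^a\psi_l$ with independent standard Gaussian $x_{la}$. Obtain $d$ by applying (B5) to every scalar entry of $g$. Then $|d_k^i|^2=\E|g_k^i|^2\le1$ almost surely.

Under any admissible controller, $(q_0,\dots,q_a)$ is independent of $x_{la}$. By \eqref{eq_probe} and (B5),
\[
\E\big[x_{la}\ip{S^a\phi_l}{e}\big]=\E\big[x_{la}\ip{S^a\phi_l}{T_1d}\big]=\sqrt{2/\pi}\,\ip{\phi_l}{T_1\psi_l}.
\]
The sequence $\Phi=\sum_l\sum_{0\le a<n}x_{la}S^a\phi_l$ satisfies $\E\|\Phi\|^2\le n$ and $\E\sum_{k\ge n}|\Phi_k|=O(1)$. Since $e$ is bounded and vanishes for $k<0$,
\[
\sqrt{2/\pi}\,(1-\varepsilon)\gamma n\le\E\ip\Phi e\le\sqrt n\,\Big(\sum_{k=0}^{n-1}\E|e_k|^2\Big)^{1/2}+O(1).
\]
Apply \eqref{eq_fatou}, and let $\varepsilon\downarrow0$ and $\gamma\uparrow\gsf$.
\end{proof}

\end{document}
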